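\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CML}{\mathrm{CML}}
\newcommand{\MID}{\mathrm{MID}}
\newcommand{\BP}{W^{\mathrm{BP}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\Large\textbf{How Manipulable Must an Updating Rule Be?\\ Sharp Bounds for Ambiguous Information}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang (2020) shows that an information designer can generically come arbitrarily close to her maximal payoff against an agent who updates by conditional maximum likelihood (CML). We ask whether another rule resists her better. We consider rules that are Bayesian on unambiguous signals, ignore signal names and are independent of irrelevant signals. A rule's \emph{gain} is the worst-case ratio of the designer's value to her Bayesian persuasion value when her payoffs are nonnegative. With $K$ signal generating systems and $N$ signals, the gain of CML is exactly $\min\{K,N\}$, whereas full-Bayesian and maximum likelihood updating have infinite gain at $K=N=2$. If only $K$ is limited, no rule has gain below $K-1$, and a midpoint rule attains this bound. If only $N\ge3$ is limited, CML is exactly optimal among rules that treat states symmetrically, in the worst case over state spaces. With at least three states, every continuous, symmetric, ratio consistent rule with a single posterior concedes to $K$ systems, in every problem, at least what CML concedes to $K-1$. Finally, whenever the maximal payoff is approachable under Tang's assumption but not attainable, coming within $\epsilon$ of it against CML takes order $1/\epsilon$ systems and signals. We find both leading constants.

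\bigskip
\textit{Keywords}: ambiguous persuasion; conditional maximum likelihood; midpoint rule; manipulability; lower bounds

\bigskip
\textit{JEL Codes}: D81, D82, D83
\end{abstract}

\newpage
\section{Introduction}

A rule for updating ambiguous information tells an agent what to believe after a signal whose likelihoods he does not know. When an interested party chooses those likelihoods, the rule also determines how far he can be misled.

Tang (2020, henceforth T20) proposes the conditional maximum likelihood rule (CML), which weights each state by the largest probability that it occurs together with the observed signal. T20 characterizes CML by three axioms: independence of irrelevant signals (IIS), ratio consistency (RC) and increased sensitivity after updating (ISU). The rule always gives a single posterior, so it avoids the dilation of beliefs caused by full-Bayesian updating (FB). It also has an apparent weakness. Under a genericity assumption, a designer who may use ambiguity can come within any $\epsilon$ of her maximal payoff (T20, Theorem 3). The construction uses many signals and many \emph{systems}, that is, candidate experiments that might have generated the signal.

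This raises two questions. Could another rule resist the designer better? Could the designer succeed with a small information structure? We answer both with lower bounds and matching constructions.

An example shows why some manipulation is unavoidable under IIS. An agent buys insurance if he thinks that a loss may have probability at least $1/2$. The prior probability of a loss is $1/3$. The insurer earns $1$ on a policy with no claim and $0$ otherwise, so Bayesian persuasion earns her $1/3$. Now let her use three messages. A draw from an Ellsberg urn selects the message that announces a loss. If there is no loss, a fair coin selects one of the other two.

Each message has two interpretations: it has probability $1/3$ and proves that the state is ``loss'', or it has probability $1/3$ and proves that the state is ``no loss''. The same two interpretations arise in the mirror problem, where the other state is the rare one. A rule that looks only at the realized message cannot tell the problems apart. In one of them it therefore allows a posterior of at least $1/2$ on the rare state. There the agent always buys, and the insurer doubles her payoff to $2/3$.

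We study all rules that satisfy IIS, ignore the names of signals and are Bayesian on unambiguous signals. They include CML, FB and the maximum likelihood rule (ML). The \emph{gain} of a rule is the largest factor by which ambiguity can raise the value of a designer with nonnegative payoffs. For $K\ge2$ and $N\ge3$, we obtain the following gains in the worst case over finite state spaces.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & at most $K$ systems & at most $N$ signals\\ \hline
FB and ML & $\infty$ & $\infty$\\ \hline
CML & $K$ & $N$\\ \hline
Midpoint rule & $K-1$ & $N$\\ \hline
Lower bound & $K-1$ (all rules) & $N$ (all symmetric rules)\\ \hline
\end{tabular}
\end{center}

\noindent The midpoint rule weights each state by the average of its smallest and largest joint probability with the signal. By this worst-case measure, CML is optimal when signals are scarce, and one system away from optimal when systems are scarce.

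In Section \ref{sec_char} we also compare rules problem by problem. For any $K\ge2$, a rule that concedes less than the midpoint rule in one problem concedes more in another (Theorem \ref{thm_adm}). More is true with at least three states, among continuous, symmetric rules that satisfy RC and give a single posterior. The midpoint rule is then the least manipulable in \emph{every} problem, and what it concedes to $K$ systems is exactly what CML concedes to $K-1$ (Theorem \ref{thm_point}). So T20's manipulation theorem holds for this whole class, and dropping ISU saves one system and no more.

In Section \ref{sec_app} we turn to the second question. Under T20's assumption, a linear program decides whether the maximal payoff is attainable against CML. If it is not, the designer's loss is asymptotic to $\gamma_1/K$ with $K$ systems and to $\gamma_\infty/N$ with $N$ signals, for explicit positive constants (Theorem \ref{thm_rate}).

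\bigskip
\textbf{Related Literature.} The closest work is T20, from which we take CML, IIS, RC and the design problem. Its construction has size of order $1/\epsilon$. It notes that the maximal payoff is usually unattainable, but gives no lower bound on size and does not compare the manipulability of rules.

Bayesian persuasion is due to Kamenica and Gentzkow (2011). Beauch\^ene, Li and Li (2019) introduce ambiguous persuasion of an FB agent, and Cheng (2021) expresses its value as a concavification. Our device of permuting synonymous signals (Lemma \ref{lm_block}) comes from these two papers. Cheng (2019) examines persuasion under rules between FB and ML. Cheng (2020) shows that a max-min designer gains nothing from ambiguity against a dynamically consistent max-min agent, and Cheng, Klibanoff, Mukerji and Renou (2024) study such consistency under smooth ambiguity preferences. To our knowledge, this literature contains no lower bound on manipulability that holds across updating rules.

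De Clippel and Zhang (2022) compare rules for updating unambiguous signals by the value they give a sender. Aina (2023) studies a persuader who offers several models of a signal that she does not control. Our gain is modeled on the ambiguity gap for contracts of D\"utting, Feldman, Peretz and Samuelson (2024). Replacing an interval of probabilities by its midpoint is an old idea, and we claim only the optimality results.

\medskip
Section \ref{sec_frame} sets up the problem, and Section \ref{sec_model} solves it for CML and the midpoint rule. Section \ref{sec_char} gives the lower bounds, and Section \ref{sec_app} gives the rates. Sections \ref{sec_disc} and \ref{sec_concl} discuss their scope. Proofs are collected in the Appendix.

\section{Framework}\label{sec_frame}
\subsection{Preliminary}

The state space $S$ is finite, with $|S|\ge2$. Inequalities between vectors are coordinatewise. For $x\in\R^S_+$ and $B\subseteq S$, write $x(B)=\sum_{s\in B}x(s)$ and $|x|=x(S)$. If $x\ne0$, let $\hat x=x/|x|$. The vector $x_B$ equals $x$ on $B$ and $0$ on the complement $B^c$. We write $\one_B$ for the indicator of $B$, and $e_s=\one_{\{s\}}$.

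An \emph{environment} consists of a full-support prior $\mu\in\Delta(S)$, a finite action set $A$, and payoff vectors $u_a,v_a\in\R^S$ for each $a\in A$. The agent receives $u_a$ and the designer receives $v_a$. The unnormalized beliefs at which $a$ is optimal form the convex cone
\[
R_a=\{y\in\R^S_+: y\cdot u_a\ge y\cdot u_{a'}\text{ for all }a'\in A\}.
\]

\subsection{Information Structures and Updating Rules}

A \emph{system} on a finite signal set $\Theta$ is a family $(x_\theta)_{\theta\in\Theta}$ in $\R^S_+$ with $\sum_\theta x_\theta=\mu$. Here $x_\theta(s)$ is the joint probability of $s$ and $\theta$. An \emph{information structure} is a finite list of systems $(x^t_\theta)$, $t\in T$. Signals that are null under every system are discarded.

The \emph{slice} of signal $\theta$ is $C_\theta=\conv\{x^t_\theta:t\in T\}$. For a polytope $C$, let $\underline C$ and $\overline C$ be its coordinatewise minimum and maximum. In general, a slice is any nonempty polytope $C\subseteq\R^S_+$ with $0<|\overline C|\le1$.

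\begin{definition}
A \emph{rule} $\Gamma$ assigns to each slice $C$ a nonempty, closed and convex set of posteriors $\Gamma(C)\subseteq\Delta(S)$, with $\Gamma(\{x\})=\{\hat x\}$. It is \emph{symmetric} if it commutes with permutations of $S$.
\end{definition}

Dependence on the slice alone is T20's axiom IIS, together with the convention that signal names are irrelevant. We identify a singleton with its element. FB gives $\{\hat x:x\in C\setminus\{0\}\}$, and ML keeps only those $\hat x$ for which $|x|$ is maximal. CML and the \emph{midpoint rule} (MID) are
\[
\CML(C)=\frac{\overline C}{|\overline C|},\qquad
\MID(C)=\frac{\underline C+\overline C}{|\underline C+\overline C|}.
\]

As in T20, a structure together with actions $(a^\theta)$ is \emph{implementable} if
\begin{enumerate}
\item each $a^\theta$ maximizes $\min_{q\in\Gamma(C_\theta)}q\cdot u_a$ over $a\in A$, and
\item the designer's payoff $\sum_\theta x^t_\theta\cdot v_{a^\theta}$ is the same for all $t$.
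\end{enumerate}
Let $W^\Gamma(K,N)$ be the supremum of implementable payoffs with at most $K$ systems and at most $N$ signals. An argument equal to $\infty$ allows any finite number. We abbreviate $W^\Gamma_K=W^\Gamma(K,\infty)$. For every rule, $W^\Gamma_1$ is the Bayesian persuasion value $\BP$.

\section{Model}\label{sec_model}
\subsection{The Value of $K$ Systems}

For $\kappa\ge1$, consider the linear program
\begin{equation}\label{eq_lp}
\Lambda(\kappa)=\max\Big\{\sum_a x_a\cdot v_a:\ \sum_a x_a=\mu,\quad y_a\in R_a,\quad 0\le x_a\le y_a\le\kappa x_a\ \ \forall a\Big\}.
\end{equation}
The vector $x_a$ describes when $a$ is actually taken. The vector $y_a$ describes what the agent believes when he takes it. The two may differ by a factor of at most $\kappa$ in each state. In particular, $\Lambda(1)=\BP$.

\begin{theorem}\label{thm_value}
In every environment, $W^{\CML}_K=\Lambda(K)$ for $K\ge1$, and $W^{\MID}_K=\Lambda(K-1)$ for $K\ge2$. Both values are attained with at most $K|A|$ signals.
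\end{theorem}

Thus $W^{\MID}_K=W^{\CML}_{K-1}$. Against MID, a second system is worthless.

\subsection{The Gain from Ambiguity}

\begin{definition}
The \emph{gain} $G^\Gamma(K,N)$ is the supremum of $W^\Gamma(K,N)/\BP$ over environments on $S$ with $\BP>0$ and $v_a\ge0$ for all $a$.
\end{definition}

\textbf{Example 1.} Fix a nonempty proper subset $B\subset S$ and $\tau\in(0,1)$. In the \emph{insurance environment}, buying has $u=0$ and $v=\one_{B^c}$. Declining has $u=\tau\one_S-\one_B$ and $v=0$. Buying is optimal exactly when some posterior satisfies $q(B)\ge\tau$. For an unambiguous signal $x$, this condition is $x(B^c)\le x(B)(1-\tau)/\tau$. Hence
\begin{equation}\label{eq_ins}
\BP=\min\Big\{\frac{1-\tau}{\tau}\mu(B),\ \mu(B^c)\Big\}.
\end{equation}

\begin{proposition}\label{prop_gain}
Let $2\le K,N\le\infty$, not both infinite. Then
\[
G^{\CML}(K,N)=\min\{K,N\},\qquad G^{\MID}(K,N)\le\min\{K-1,N\},
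\]
whereas $G^{\mathrm{FB}}(2,2)=G^{\mathrm{ML}}(2,2)=\infty$.
\end{proposition}

FB and ML can let a single extreme interpretation determine the action. CML and MID stay within a bounded factor of the average system.

\section{Characterization}\label{sec_char}
\subsection{Lower Bounds for All Rules}

\begin{theorem}\label{thm_lower}
\emph{(i)} Every rule satisfies $G^\Gamma(K,K)\ge K-1$ for all $K\ge2$.

\emph{(ii)} Let $N\ge3$, $n\ge2$ and $|S|=Nn+1$. Every symmetric rule satisfies
\[
G^\Gamma(\infty,N)\ge N-\frac{2N-1}{n+1}.
\]
\end{theorem}

By part (i), no rule improves on the gain of CML by more than one, whatever $K$ and $N$ are. By part (ii), no symmetric rule guarantees a gain bounded below $N$ uniformly over state spaces. Together with Proposition \ref{prop_gain}, this gives the table in the Introduction.

Part (i) extends the introductory example. For part (ii), we give each signal $n$ states of its own and add one rare state that all signals share. We arrange the systems so that no slice distinguishes the shared state from the signal's own states. If the rule gives these states high weight, it overweights the rare state after every signal. If it gives them low weight, it underweights each signal's own states. The designer can exploit either error.

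A worst-case bound leaves open whether some rule matches MID everywhere and beats it somewhere. The next result excludes this.

\begin{theorem}\label{thm_adm}
Fix $K\ge2$, a full-support prior $\mu$ and a rule $\Gamma$. If $W^\Gamma_K\le W^{\MID}_K$ in every environment with prior $\mu$, then equality holds in every such environment.
\end{theorem}

\subsection{The Least Manipulable Non-dilating Rule}

We now consider rules that share the following properties with CML.

\medskip
\textbf{Non-dilation (Axiom ND).} Every $\Gamma(C)$ is a singleton.

\medskip
\textbf{Ratio Consistency (Axiom RC).} Suppose that $C$ and $C'$ have the same projection on the coordinates $\{s,s'\}$, and that all posteriors in $\Gamma(C)\cup\Gamma(C')$ give $\{s,s'\}$ positive probability. Then $\Gamma(C)$ and $\Gamma(C')$ have the same set of conditionals on $\{s,s'\}$.\footnote{Given IIS and $|S|\ge3$, this is T20's axiom RC; see Lemma 1 there. To embed $C$ and $C'$ in prior sets that agree on $\{s,s'\}\times\Theta$, give $s$ and $s'$ the prior masses $\overline C(s)$ and $\overline C(s')$, and let one other signal carry all remaining probability.}

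\medskip
\textbf{Continuity (Axiom C).} $\Gamma$ is continuous in the Hausdorff metric on slices that do not contain $0$.

\medskip
Under ND, axiom RC says that $q=\Gamma(C)$ and $q'=\Gamma(C')$ satisfy
\begin{equation}\label{eq_rc}
q(s)q'(s')=q(s')q'(s)
\end{equation}
whenever the two projections agree. CML and MID are symmetric and satisfy all three axioms. We do not assume monotonicity, or invariance to rescaling a slice.

\begin{theorem}\label{thm_point}
Let $|S|\ge3$, and let $\Gamma$ be a symmetric rule satisfying ND, RC and C.

\emph{(i)} In every environment and for every $K\ge2$,
\[
W^\Gamma_K\ \ge\ W^{\MID}_K\ =\ W^{\CML}_{K-1}.
\]

\emph{(ii)} $W^\Gamma_2=\BP$ in every environment if and only if $\Gamma$ agrees with MID on every slice that arises under a full-support prior.
\end{theorem}

We outline the proof of (i). Axiom RC forces the rule to weight each state by a function $g$ of its interval of joint probabilities. An interval $[0,\beta]$ can come from $K$ systems whose average is $\beta/K$, or from $K$ systems whose average is $(K-1)\beta/K$. The rule cannot distinguish these cases. With continuity, this gives the designer a factor $K-1$ of freedom at every small value of $g$. The range of that freedom may shift arbitrarily with the value of $g$, so different states need not line up. We align them by spreading each target posterior over signals of many different sizes.

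Appendix B shows that (i) fails if any one of symmetry, ND, RC and C is removed.

\section{Application}\label{sec_app}

We now determine how large a structure T20's theorem requires. Let $A^*=\{a:R_a\ne\{0\}\}$. Define the maximal payoff and the designer's regret from $a\in A^*$ by
\[
\bar v=\sum_s\mu(s)\max_{a\in A^*}v_a(s),\qquad d_a(s)=\max_{a'\in A^*}v_{a'}(s)-v_a(s).
\]
Theorem 3 of T20 states that $W^{\CML}(\infty,\infty)=\bar v$ under the following condition.

\begin{assumption}\label{as_gen}
For each $a\in A^*$, the cone $R_a$ contains a strictly positive vector.
\end{assumption}

A \emph{cover} is a family $(y_a)_{a\in A^*}$ with $y_a\in R_a$ and
\[
\sum_{a:\,d_a(s)=0}y_a(s)\ge\mu(s)\quad\text{for all }s.
\]
Covers exist under Assumption \ref{as_gen}. Minimizing over them, define
\[
\gamma_1=\min\sum_a\sum_s y_a(s)d_a(s),\qquad
\gamma_\infty=\min\sum_a\max_s y_a(s)d_a(s).
\]
Both problems are feasible linear programs bounded below, so the minima exist. Also, $\gamma_\infty\le\gamma_1\le|S|\gamma_\infty$.

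\begin{theorem}\label{thm_rate}
Under Assumption \ref{as_gen}, the payoff $\bar v$ is implementable against CML if and only if $\gamma_1=0$. If $\gamma_1>0$, there is a constant $c$, depending on the environment, such that
\[
\frac{\gamma_1}{K+c}\le\bar v-W^{\CML}(K,\infty)\le\frac{\gamma_1}{K},
\qquad
\frac{\gamma_\infty}{N+c}\le\bar v-W^{\CML}(\infty,N)\le\frac{\gamma_\infty}{N-c}.
\]
The lower bounds hold for all $K$ and $N$. The upper bounds hold for all large $K$ and $N$.
\end{theorem}

The order $1/\epsilon$ in T20's construction therefore cannot be improved when $\gamma_1>0$. Moreover, under Assumption \ref{as_gen}, every rule in Theorem \ref{thm_point} concedes at least $\bar v-\gamma_1/(K-1)$ for large $K$.

\medskip
\textbf{Example 2.} Take $m$ equally likely states and one action $a_s$ for each state, with $v_{a_s}=e_s=-u_{a_s}$. Then $R_{a_s}$ consists of the vectors whose smallest coordinate is at $s$. The least cover is $y_a=\mu$ for all $a$, so $\gamma_1=m-1$ and $\gamma_\infty=1$. A loss of $\epsilon$ takes about $(m-1)/\epsilon$ systems, but only about $1/\epsilon$ signals. The constants differ because CML lets different systems supply a signal's maximal probabilities in different states.

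\section{Discussion}\label{sec_disc}
\subsection{Scope of the Lower Bounds}

Theorem \ref{thm_lower}(ii) needs $N\ge3$. Consider the symmetric rule that normalizes the centroid of the slice, taken within its affine hull. With two signals, the slices are $C$ and $\mu-C$, and their centroids are some $x$ and $\mu-x$. Since $x\in C$, the pair $(x,\mu-x)$ is a mixture of the systems. Used alone, this mixture gives the same posteriors and the same payoff. So this rule has $G(\infty,2)=1$.

Axiom IIS is essential. An agent who inspects the whole structure and applies Bayes' rule to the average system concedes only $\BP$. The gain is also a worst-case measure: in a particular environment, FB may concede much less than CML (Appendix B). As in T20, the designer selects among the agent's optimal actions.

The designer's indifference across systems does not drive the results. Our constructions satisfy it, and our upper bounds on her payoff remain valid if she instead evaluates a structure by its worst system.

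\subsection{The Cost of Axiom ISU}

MID satisfies IIS and RC and differs from CML. With at least three states, it therefore violates ISU, by Theorem 1 of T20. It also treats a binary signal with accuracy between $L$ and $H$ as having accuracy $(L+H)/2$. It thus loses the under-reaction to ambiguous information that T20 derives from CML. Within the class of Theorem \ref{thm_point}, keeping ISU and this prediction costs exactly one system.

\section{Conclusion}\label{sec_concl}

Almost complete manipulation is not peculiar to CML. Under T20's assumption and with at least three states, it affects every continuous, symmetric, non-dilating and ratio consistent rule. When the designer's structure is limited in size, the gain of CML is within one of the best that IIS allows. We leave open the best gain with $N\ge3$ signals on a \emph{fixed} state space. Our bounds place it between $N-1$ and $N$.

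\section{Appendix}
\subsection{Appendix A: Proofs of Propositions and Theorems}

A \emph{$K$-block} is a list $(z^1,\dots,z^K)$ in $\R^S_+$ whose convex hull is a slice. Its \emph{total} is $\sum_k z^k$. Any such list with a nonzero total at most $\mu$ is a block.

\begin{lemma}\label{lm_block}
Take $K$-blocks with totals $x_1,\dots,x_J$ such that $x_0=\mu-\sum_{j\ge1}x_j\ge0$. For $j\ge1$, let $a_j$ be optimal for the agent at the slice of block $j$. Let $a_0$ satisfy $x_0\in R_{a_0}$. Then the payoff $\sum_{j\ge0}x_j\cdot v_{a_j}$ is implementable with $K$ systems and $KJ$ signals, plus one signal if $x_0\ne0$.
\end{lemma}

\begin{proof}
Give each block $K$ signals. Under system $t$, its $k$th signal has vector $z^{k+t}$, with indices modulo $K$. Each of these signals has the block's slice, and under every system they sum to the block's total. Assign the block's action to all of them. If $x_0\neq0$, one unambiguous signal carries $x_0$ and receives action $a_0$.
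\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_value}]
Take an implementable structure, repeating systems so that there are exactly $K$. Let $x_\theta=\frac1K\sum_t x^t_\theta$. For CML, put $y_\theta=\overline C_\theta$. Then $x_\theta\le y_\theta\le Kx_\theta$.

For MID, put $y_\theta=\frac{K-1}{K}(\underline C_\theta+\overline C_\theta)$. If $K\ge2$ nonnegative numbers have minimum $\alpha$ and maximum $\beta$, their sum lies between $\alpha+\beta$ and $(K-1)(\alpha+\beta)$. Hence $x_\theta\le y_\theta\le(K-1)x_\theta$.

In both cases $y_\theta\in R_{a^\theta}$. Summing over signals with the same action gives a feasible point of (\ref{eq_lp}) whose objective is the designer's payoff.

Conversely, take an optimal point of (\ref{eq_lp}). For each $a$ with $x_a\ne0$, form the block
\begin{align*}
\text{CML:}\quad &z^1=\frac{y_a}{K}, && z^k=\frac{x_a-z^1}{K-1}\quad(2\le k\le K),\\
\text{MID:}\quad &z^1=\frac{y_a}{K-1},\quad z^2=0, && z^k=\frac{x_a-z^1}{K-2}\quad(3\le k\le K).
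\end{align*}
When the range of $k$ is empty, $x_a=y_a=z^1$. The constraints of (\ref{eq_lp}) give $0\le z^k\le z^1$. So the block has total $x_a$ and posterior $\hat y_a$. Apply Lemma \ref{lm_block}, with $x_0=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_gain}]
Suppose that $y_\theta\in R_{a^\theta}$ and $\sum_\theta y_\theta\le\kappa\mu$. The vectors $y_\theta/\kappa$ and one remainder signal form a single system. Since payoffs are nonnegative,
\begin{equation}\label{eq_scale}
\sum_\theta y_\theta\cdot v_{a^\theta}\le\kappa\BP.
\end{equation}
If each $y_\theta$ dominates the average $x_\theta$, the left side bounds the designer's payoff.

The vectors $y_\theta$ of the previous proof now give the bounds $K$ for CML and $K-1$ for MID. For the bound $N$ under CML, use $y_\theta=\overline C_\theta\le\mu$. Under MID, use $y_\theta=\underline C_\theta+\overline C_\theta$. For distinct signals we have $\overline C_\theta+\underline C_{\theta'}\le\mu$, so pairing the signals cyclically gives $\sum_\theta y_\theta\le N\mu$. If there is only one signal, the sum is $2\mu\le N\mu$.

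For tightness under CML, let $k=\min\{K,N\}$. Take Example 1 with $\tau=1/2$ and $\mu(B)=1/(k+1)$. The $k$-block
\[
(\mu_B+\mu_{B^c}/k,\ \mu_{B^c}/k,\ \dots,\ \mu_{B^c}/k)
\]
has total $\mu$, and its CML posterior gives $B$ probability $1/2$. So the agent always buys. The designer earns $k/(k+1)$, while $\BP=1/(k+1)$.

For FB and ML, take Example 1 with $\mu(B)=2/3$ and the $2$-block $(\mu_B,\mu_{B^c})$. Both rules admit a posterior concentrated on $B$. The designer earns $1/3$ for every $\tau$, while $\BP\to0$ as $\tau\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
\textbf{(i)} Let $p$ and $p'$ be probability vectors with complementary supports $B$ and $B^c$. Pick $q\in\Gamma(\conv\{p/K,p'/K\})$. Exchanging the names of $p$ and $p'$ if necessary, assume $q(B)\ge1/2$.

Take Example 1 with $\tau=1/2$ and $\mu=(p+(K-1)p')/K$. The block $(p/K,p'/K,\dots,p'/K)$ has total $\mu$ and makes buying optimal. By Lemma \ref{lm_block}, the designer earns $(K-1)/K$ with $K$ systems and $K$ signals. By (\ref{eq_ins}), $\BP=1/K$.

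\medskip
\textbf{(ii)} Partition $S$ into $\{0\},S_1,\dots,S_N$ with $|S_i|=n$. Put $H_i=S_i\cup\{0\}$, $m=Nn+1$ and $\omega=1/(1+N^2n)$. Let $\mu(0)=\omega$, and let $\mu(s)=N\omega$ for $s\ne0$. Define
\[
\mathcal F_i=\{P\subseteq S:\ |P\setminus H_i|=1,\ \ |H_i\setminus P|\in\{1,2\}\}.
\]
The signals are $1,\dots,N$. For each partition $(P_1,\dots,P_N)$ of $S$ with $P_i\in\mathcal F_i$ for all $i$, include the system
\[
x_i=\omega(\one_{P_i}+\one_{S\setminus H_i}),\qquad i=1,\dots,N.
\]
These vectors sum to $\mu$, because state $0$ lies in every $H_i$ and each other state lies in exactly one.

\emph{Step 1: every member of $\mathcal F_i$ occurs in such a partition.} After relabeling, we are given $P_1\in\mathcal F_1$ whose element outside $H_1$ lies in $S_2$. We specify the one outside state that each other signal takes. There are three cases.
\begin{itemize}
\item $|S_1\setminus P_1|=0$, so $0\notin P_1$. Signal $i$ takes a state of $S_{i+1}$ for $2\le i\le N-1$. Signal $N$ takes a second state of $S_2$.
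\item $|S_1\setminus P_1|=1$. Signal $i$ takes a state of $S_{i+1}$ for $2\le i\le N-1$. Signal $N$ takes the state in $S_1\setminus P_1$.
\item $|S_1\setminus P_1|=2$, so $0\in P_1$. Signal $i$ takes a state of $S_{i+1}$ for $2\le i\le N-2$. Signals $N-1$ and $N$ take one state each from $S_1\setminus P_1$.
\end{itemize}
These choices are possible because $N\ge3$ and $n\ge2$. State $0$ goes to signal $2$ unless it is in $P_1$. Every remaining state of $S_i$ goes to signal $i$. In each case, every signal $i$ misses one or two states of $H_i$, as required.

\emph{Step 2: the posteriors.} By Step 1, the slice of signal $i$ is
\[
C_i=\conv\{\omega(\one_P+\one_{S\setminus H_i}):P\in\mathcal F_i\}.
\]
Any permutation that maps $H_i$ onto $H_j$ maps $C_i$ onto $C_j$, whether or not it fixes $0$. Choose $q\in\Gamma(C_1)$ to maximize $q(H_1)$, and average it over the permutations that preserve $H_1$. Symmetry and convexity give numbers $h$ and $l$ such that, for every $i$, the belief
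\[
q_i=h\one_{H_i}+l\one_{S\setminus H_i}
\]
lies in $\Gamma(C_i)$ and maximizes $q(H_i)$ there.

\emph{Step 3: the case $h\ge l$.} Then $q_i(0)\ge1/m$ for all $i$. In Example 1 with $B=\{0\}$ and $\tau=1/m$, the agent buys after every signal. The designer earns $N(m-1)\omega$ under every system, while $\BP=(m-1)\omega$. The ratio is $N$.

\emph{Step 4: the case $h<l$.} Use actions $a_0,\dots,a_N$ with
\[
u_{a_0}=-(n+1)e_0,\quad v_{a_0}=0,\qquad u_{a_i}=-\one_{H_i},\quad v_{a_i}=\one_{H_i}\quad(i\ge1).
\]
After signal $i$, the max-min value of $a_i$ is $-(n+1)h$. Evaluating at $q_i$ shows that $a_0$ is worth at most $-(n+1)h$, and that every other $a_j$ is worth at most $-(h+nl)$. So $a_i$ is optimal. Under every system, the designer earns
\[
\omega\sum_i|P_i\cap H_i|=\omega(m-N).
\]
For $i\ge1$, any $x\in R_{a_i}$ satisfies $x\cdot v_{a_i}=x(H_i)\le(n+1)x(0)$. Hence $\BP\le(n+1)\omega$. Revealing state $0$ shows that $\BP>0$. The ratio is at least $(m-N)/(n+1)=N-(2N-1)/(n+1)$.
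\end{proof}

In the proofs of Theorems \ref{thm_adm} and \ref{thm_point}, write $\kappa=K-1$.

\begin{lemma}\label{lm_sep}
Suppose that $W^\Gamma_K\le\Lambda(\kappa)$ in every environment with prior $\mu$. If a $K$-block has slice $C$ and total $x\le\mu$, then each $q\in\Gamma(C)$ satisfies $x\le\lambda q\le\kappa x$ for some $\lambda>0$.
\end{lemma}

\begin{proof}
The set $D=\{x':0\le x'\le\lambda q\le\kappa x'\text{ for some }\lambda\ge0\}$ is a projection of a polyhedral cone, so it is a closed convex cone. Suppose that $x\notin D$. Choose $w$ with $w\cdot x>0$ and $w\cdot x'\le0$ on $D$. Consider the environment with actions $a^\circ$ and $(a_s)_{s\in S}$, where
\begin{equation}\label{eq_test}
u_{a^\circ}=0,\quad v_{a^\circ}=w,\qquad u_{a_s}=e_s-q(s)\one_S,\quad v_{a_s}=0.
\end{equation}
Here $R_{a^\circ}$ is the ray through $q$. So every feasible $x_{a^\circ}$ in (\ref{eq_lp}) lies in $D$, and $\Lambda(\kappa)\le0$.

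Since $q\in\Gamma(C)$, action $a^\circ$ is optimal at $C$. At every single belief, some $a_s$ is optimal. Lemma \ref{lm_block} therefore implements $w\cdot x>0$, a contradiction. Thus $x\in D$, and $\lambda>0$ because $x\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_adm}]
By Theorem \ref{thm_value}, Lemma \ref{lm_sep} applies. Let $0\le x\le y\le\kappa x$ with $y\ne0$. We show that $x$ is a finite sum of totals of $K$-blocks with posterior set $\{\hat y\}$. Applying this to an optimal point of (\ref{eq_lp}) and using Lemma \ref{lm_block} then gives $W^\Gamma_K\ge\Lambda(\kappa)$.

The vector $x$ lies in the box $[y/\kappa,y]$, so it is a convex combination of the corners $y_B+y_{B^c}/\kappa$. Split each term into small equal pieces. Then $x$ is a finite sum of vectors $\kappa z_B+z_{B^c}$, where each $z$ is a positive multiple of $y$ with $\kappa z\le\mu$.

If $z_B$ or $z_{B^c}$ vanishes, this vector is a multiple of $y$, and a constant block suffices. Otherwise, the $K$-blocks
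\[
(z_B,\dots,z_B,z_{B^c})\quad\text{and}\quad(z_B,z_{B^c},\dots,z_{B^c})
\]
have the same slice $C$. Their totals are $\kappa z_B+z_{B^c}$ and $z_B+\kappa z_{B^c}$.

Let $q\in\Gamma(C)$. Lemma \ref{lm_sep}, applied to the first block, shows that $q$ and $z$ have the same support. For $s\in B$ and $s'\in B^c$ in this support, it also gives
\[
\frac{q(s)}{z(s)}\ge\frac{\kappa}{\lambda}\ge\frac{q(s')}{z(s')}.
\]
The second block gives $q(s)/z(s)\le q(s')/z(s')$. Hence $q=\hat z=\hat y$, and the first block is the one we need.
\end{proof}

For the next two lemmas, let $\Gamma$ satisfy the hypotheses of Theorem \ref{thm_point}. Take $r\in(0,1)$, $0\le\alpha\le\beta\le1-r$ and distinct states $s,s'$. Let $q$ be the posterior at the slice
\begin{equation}\label{eq_ref}
\{\xi e_s+re_{s'}:\alpha\le\xi\le\beta\}.
\end{equation}
For a third state $s''$, this slice has the same projection on $\{s',s''\}$ as $\{re_{s'}\}$. So (\ref{eq_rc}) gives $q(s'')=0$. We can therefore define
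\[
g_r(\alpha,\beta)=r\,q(s)/q(s')\in[0,\infty].
\]
By symmetry, $g_r$ does not depend on $s$ and $s'$. It is continuous as a map into $[0,\infty]$ by axiom C. Since unambiguous signals are updated by Bayes' rule, $g_r(\alpha,\alpha)=\alpha$.

\begin{lemma}\label{lm_weight}
Let $C$ be a slice with $\overline C(s)+\overline C(s')\le1-r$ for all $s\ne s'$. Put $\pi(s)=g_r(\underline C(s),\overline C(s))$. If $\pi$ is finite and $\pi\ne0$, then $\Gamma(C)=\hat\pi$.
\end{lemma}

\begin{proof}
Let $q=\Gamma(C)$, and fix distinct $s,s',s''$. Put $C'=\{x_{\{s,s'\}}+re_{s''}:x\in C\}$ and $q'=\Gamma(C')$. For each $\sigma\ne s''$, the projection of $C'$ on $\{\sigma,s''\}$ is that of a slice of the form (\ref{eq_ref}). By (\ref{eq_rc}),
\[
r\,q'(\sigma)=\pi(\sigma)q'(s'')\ \text{ for }\sigma\in\{s,s'\},\qquad q'(\sigma)=0\ \text{ for }\sigma\notin\{s,s',s''\}.
\]
In particular, $q'(s'')>0$. The slices $C$ and $C'$ have the same projection on $\{s,s'\}$, so $q(s)\pi(s')=q(s')\pi(s)$. Summing over $s'$ gives $q(s)|\pi|=\pi(s)$.
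\end{proof}

Let $g=g_{1/3}$ and $0<\xi\le1/(3K)$. A \emph{$\xi$-list} is a list of $K$ numbers in $[0,K\xi]$ whose minimum $\alpha$ and maximum $\beta$ satisfy $g(\alpha,\beta)=\xi$. Let $M(\xi)$ be the convex hull of the averages of all $\xi$-lists.

\begin{lemma}\label{lm_range}
There is $\ell(\xi)\in[1/\kappa,1]$ such that $[\ell(\xi)\xi,\ \kappa\ell(\xi)\xi]\subseteq M(\xi)$.
\end{lemma}

\begin{proof}
The constant list shows that $\xi\in M(\xi)$. Follow the two segments from $(0,0)$ to $(0,K\xi)$ to $(K\xi,K\xi)$. Along this path $g$ moves continuously from $0$ to $K\xi$, so it equals $\xi$ at some point $(\alpha,\beta)$.

If $\beta=K\xi$, the list $(\alpha,\beta,\dots,\beta)$ has average at least $\kappa\xi$. Take $\ell(\xi)=1$.

Otherwise $\alpha=0$ and $\beta<K\xi$. The lists $(\beta,0,\dots,0)$ and $(0,\beta,\dots,\beta)$ have averages $\beta/K$ and $\kappa\beta/K$. If $\beta/K\ge\xi/\kappa$, take $\ell(\xi)=\beta/(K\xi)$. If not, then $[\xi/\kappa,\xi]\subseteq[\beta/K,\xi]\subseteq M(\xi)$, and we take $\ell(\xi)=1/\kappa$.
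\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_point}]
\textbf{(i)} Fix $0\le x\le y\le\kappa x$ with $y\ne0$. Let $q=\hat y$, and let $S'$ be its support. We show that finite sums of totals of $K$-blocks with posterior $q$ approximate $x$ from below. Applying this to an optimal point of (\ref{eq_lp}) makes the remainder $x_0$ in Lemma \ref{lm_block} arbitrarily small. This gives $W^\Gamma_K\ge\Lambda(\kappa)$, and Theorem \ref{thm_value} completes the proof.

Fix $0<\epsilon_0\le1/(3K)$. Let $Z$ be the set of totals of $K$-blocks that have posterior $q$ and total mass at most $K^2\epsilon_0$. Let $\operatorname{cone}Z$ be the set of finite nonnegative combinations of its elements. All vectors below vanish outside $S'$.

\emph{Step 1: one scale.} Let $0<\epsilon\le\epsilon_0$. Choose an $\epsilon q(s)$-list for each $s\in S'$, and use these lists as the coordinates of a $K$-block. Its slice satisfies $|\overline C|\le K\epsilon\le1/3$. By Lemma \ref{lm_weight}, its posterior is $q$, so its total belongs to $Z$.

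The convex hull of a product is the product of the convex hulls. Hence $\operatorname{cone}Z$ contains $\prod_{s\in S'}M(\epsilon q(s))$. Since $\kappa x(s)/y(s)\in[1,\kappa]$, Lemma \ref{lm_range} gives
\[
\frac{\kappa\epsilon}{|y|}\,\ell(\epsilon q(s))\,x(s)
=\frac{\kappa x(s)}{y(s)}\,\ell(\epsilon q(s))\,\epsilon q(s)\ \in\ M(\epsilon q(s)).
\]
Therefore
\begin{equation}\label{eq_cone}
\big(\ell(\epsilon q(s))\,x(s)\big)_{s\in S'}\in\operatorname{cone}Z.
\end{equation}

\emph{Step 2: averaging over scales.} The function $\ell$ need not be regular, so we average over a finite, almost invariant set of scales (a standard F{\o}lner argument). For $j\in\{1,\dots,n\}^{S'}$, let
\[
\epsilon_j=\epsilon_0\prod_{s\in S'}q(s)^{j_s}.
\]
Let $\bar\ell$ be the average of $\ell(\epsilon_j)$ over $j$, and let $\bar\ell_s$ be the average of $\ell(\epsilon_jq(s))$. Multiplying by $q(s)$ shifts $j_s$ by one, and $0\le\ell\le1$. So $|\bar\ell_s-\bar\ell|\le1/n$. Also, $\bar\ell\ge1/\kappa$. Averaging (\ref{eq_cone}) over $j$ shows that the vector
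\[
x'(s)=\frac{\bar\ell_s}{\bar\ell+1/n}\,x(s)
\]
belongs to $\operatorname{cone}Z$. It satisfies $(1-2\kappa/n)x\le x'\le x$.

\emph{Step 3: rounding.} By Carath\'eodory's theorem for cones, $x'$ is a nonnegative combination of at most $|S|$ elements of $Z$. Round the coefficients down to integers. The result is a finite sum $x''\le x$ of elements of $Z$ with
\[
|x-x''|\le2\kappa|x|/n+|S|K^2\epsilon_0.
\]
Taking $n$ large and $\epsilon_0$ small makes this arbitrarily small.

\medskip
\textbf{(ii)} Sufficiency follows from Theorem \ref{thm_value}. Suppose that $W^\Gamma_2=\BP$ in every environment. Let $C=\conv\{z^1,z^2\}$ be a slice with $|\overline C|<1$. Put $x=(z^1+z^2)/2$ and $q=\Gamma(C)$. We claim that $q=\hat x$.

If not, choose $w$ with $w\cdot q=0<w\cdot x$. Choose a prior $\mu\ne q$ that exceeds $\overline C$ in every coordinate. Fix a state $s$ and $\epsilon>0$ with $\overline C+2\epsilon\mu\le\mu$. Choose $w'$ with
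\[
w'\cdot\mu=0,\qquad 2\epsilon\mu(s)w'(s)=w\cdot(z^1-z^2).
\]

We build an environment as follows. On $\Delta(S)$, the function $f(p)=\|p-\mu\|_1+\|p-q\|_1$ is the maximum of finitely many affine functions. Make each of them the agent's expected utility from an action that pays the designer $0$. Let $\zeta$ be the vector of signs of $\mu-q$. Add two actions:
\begin{itemize}
\item $a_q$, with expected utility $\zeta\cdot(\mu-p)$ at belief $p$ and designer payoff $w$;
\item $a_\mu$, with expected utility $\zeta\cdot(p-q)$ at belief $p$ and designer payoff $w'$.
\end{itemize}
Both utilities are at most $f$. Equality holds exactly at $p=q$ for the first and exactly at $p=\mu$ for the second. Hence $\BP=0$.

Now use two systems, $t=1,2$, and three signals. The first signal has vector $z^t$ and action $a_q$. The second has vector $\epsilon\mu+(-1)^t\epsilon\mu(s)e_s$ and action $a_\mu$. Its slice is that of a $2$-block with total $2\epsilon\mu\le\mu$, so its posterior is $\mu$ by Lemma \ref{lm_sep} with $\kappa=1$. The third signal carries the remainder. By ND, some action that pays the designer $0$ is optimal there.

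By the choice of $w'$, both systems pay $w\cdot x>0$. This contradicts $W_2^\Gamma=\BP$ and proves the claim.

The claim gives $g_r(\alpha,\beta)=(\alpha+\beta)/2$ whenever $\beta+r<1$. Let $C$ be any slice that arises under a full-support prior. Since $|S|\ge3$, there is $r>0$ with $\overline C(s)+\overline C(s')<1-r$ for all $s\ne s'$. Lemma \ref{lm_weight} then yields $\Gamma(C)=\MID(C)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_rate}]
A CML agent uses only actions in $A^*$. The \emph{loss} of a system, $\sum_\theta x_\theta\cdot d_{a^\theta}$, equals $\bar v$ minus its payoff.

\emph{Lower bounds.} Let $\gamma_1>0$, and put $\delta=\min\{\mu(s)d_a(s):d_a(s)>0\}$. Take an implementable structure with at most $K$ systems, at most $N$ signals and loss $L$. We show that
\begin{equation}\label{eq_low}
L\ge\frac{\gamma_1}{K+\gamma_1/\delta}\qquad\text{and}\qquad L\ge\frac{\gamma_\infty}{N+\gamma_\infty/\delta}.
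\end{equation}
This is immediate if $L\ge\delta$, so assume $L<\delta$. Put $y_a=\sum_{\theta:a^\theta=a}\overline C_\theta\in R_a$.

Under any system, the joint probability of state $s$ and an action with positive regret at $s$ is at most $\mu(s)L/\delta$. Hence
\[
\sum_{a:\,d_a(s)=0}y_a(s)\ge(1-L/\delta)\mu(s),
\]
and the vectors $y_a/(1-L/\delta)$ form a cover. It follows that
\begin{align*}
(1-L/\delta)\gamma_1&\le\sum_\theta\overline C_\theta\cdot d_{a^\theta}\le\sum_t\sum_\theta x^t_\theta\cdot d_{a^\theta}\le KL,\\
(1-L/\delta)\gamma_\infty&\le\sum_\theta\max_{s,t}x^t_\theta(s)d_{a^\theta}(s)\le NL.
\end{align*}
Rearranging gives (\ref{eq_low}). In particular, $\bar v$ is not implementable.

\emph{Upper bound in $K$.} Take a cover attaining $\gamma_1$, and let $K$ be large enough that $\sum_a y_a\le K\mu$. Start from $x_a=y_a/K$. In each state $s$, raise the entries with $d_a(s)=0$ toward $y_a(s)$ until $\sum_a x_a(s)=\mu(s)$. The cover condition makes this possible. The result is feasible for $\Lambda(K)$ and has loss $\gamma_1/K$. Theorem \ref{thm_value} gives the bound. It also gives the implementability of $\bar v$ when $\gamma_1=0$.

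\emph{Upper bound in $N$.} Take a cover attaining $\gamma_\infty>0$, and let $h_a=\max_s y_a(s)d_a(s)$. Choose an integer $n_0\ge1$ with $y_a/n_0\le\mu/2$ for all $a$. Choose $a^*$ and $s^*$ with $y_{a^*}(s^*)d_{a^*}(s^*)>0$, and put
\[
\eta=\min\{y_{a^*}(s^*),\ \mu(s^*)/2\},\qquad L=\frac{\gamma_\infty}{N-n_0|A|}.
\]
For large $N$, we have $0<L\le\eta\,d_{a^*}(s^*)$.

Give each action $a$ with $y_a\ne0$ exactly $n_a=n_0+\lfloor h_a/L\rfloor$ signals. This uses at most $N$ signals. Give each signal $\theta$ of action $a$ the ceiling $b_\theta=y_a/n_a$. Consider any nonnegative array that respects the ceilings and sums to at most $\mu$. By the cover condition, it can be completed to a system within the ceilings by raising only entries with zero regret.

For each pair $(\theta,s)$, let $F(\theta,s)$ be the convex set of systems that respect all ceilings and satisfy $x_\theta(s)=b_\theta(s)$. It contains the following two systems.
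\begin{itemize}
\item Set $x_\theta(s)=b_\theta(s)$ and all other entries to $0$, then complete. The loss is $b_\theta(s)d_{a^\theta}(s)\le h_{a^\theta}/n_{a^\theta}\le L$.
\item Start in the same way, but first raise the entries of the signals of $a^*$ in state $s^*$ until their sum reaches $\eta$, if it is below $\eta$. This is possible because $\eta\le y_{a^*}(s^*)$, $\eta\le\mu(s^*)/2$ and $b_\theta\le\mu/2$. After completion, the loss is at least $\eta\,d_{a^*}(s^*)\ge L$.
\end{itemize}
By convexity, $F(\theta,s)$ contains a system with loss exactly $L$. Include one such system for every pair $(\theta,s)$. Then $\overline C_\theta=b_\theta\in R_{a^\theta}$ for all $\theta$, and all systems pay $\bar v-L$. The structure is implementable.

The theorem follows with $c=\max\{\gamma_1/\delta,\ n_0|A|\}$.
\end{proof}

\subsection{Appendix B: Other Proofs}

We show that each of the four properties in Theorem \ref{thm_point}(i) is needed. Each rule below has the other three. It keeps the designer bounded away from $\bar v$ in an environment satisfying Assumption \ref{as_gen}. In such an environment $W^{\MID}_K\to\bar v$, by Theorems \ref{thm_value} and \ref{thm_rate}, so the inequality fails for large $K$.

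Name three of the states $1,2,3$. For the first three rules, take a prior with $\mu(1)<\mu(2)$ and two actions, with
\[
u_{a_0}=v_{a_0}=0,\qquad u_{a_1}=e_1-0.9\,\one_S,\qquad v_{a_1}=e_2.
\]
Then $\bar v=\mu(2)$. We check that whenever $a_1$ is optimal at $C$, every $x\in C$ satisfies $x(2)\le x(1)$. The designer therefore earns at most $\mu(1)$.

\medskip
\textbf{Without ND.} FB is symmetric and satisfies C. It satisfies RC by Appendix B of T20. Action $a_1$ is optimal only if $x(1)\ge0.9|x|$ throughout $C$.

\medskip
\textbf{Without RC.} Select the point $q$ of least Euclidean norm in the FB posterior set. This rule is symmetric and satisfies ND and C. If $q(1)\ge0.9$, then every FB posterior $p$ satisfies
\[
p(1)+0.1\ge p\cdot q\ge q\cdot q\ge0.81.
\]
Hence $p(1)>p(2)$.

\medskip
\textbf{Without symmetry.} Weight state $1$ by $\underline C(1)$ and every other state $s$ by $\overline C(s)$, then normalize. If all weights vanish, choose $e_1$. This exception occurs only when $0\in C$, and it does not disturb (\ref{eq_rc}). So ND, RC and C hold. Action $a_1$ is optimal only if $\underline C(1)\ge\overline C(2)$.

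\medskip
\textbf{Without C.} Weight state $s$ by $1$ if $\underline C(s)<\overline C(s)$, and by $\overline C(s)$ otherwise, then normalize. This rule is symmetric and satisfies ND and RC. Use environment (\ref{eq_test}) with $w=e_1-e_2$ and a full-support $q$ such that $q(1)<q(2)<q(3)$. All actions are optimal at $q$, so Assumption \ref{as_gen} holds, and $\bar v=\mu(1)>0$.

Action $a^\circ$ is optimal only when the posterior is $q$. In that case the weights of states $1$ and $2$ are below $1$, so both coordinates are constant on $C$. Thus $x(1)<x(2)$ throughout $C$, and the designer earns at most $0$.

\end{document}
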